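# The Price of Fixed-Time Sparse Recovery: Matching Bounds for CAPPA-Type Proximal Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** CAPPA is a proximal gradient flow with a nonlinear gain, proposed by Garg and Baranwal to solve $\ell_1$-regularized least squares in a time independent of the initial state. We show that this property fails for every underdetermined matrix, and we determine the best settling time obtainable by changing the penalty.

Let $\Phi\in\mathbb R^{M\times N}$ have restricted isometry constant $\delta_{2s}<1$, with noiseless measurements and a small step. Consider all $\rho$-weakly convex penalties that recover $s$-sparse signals with relative error $\epsilon$. Both parameters refer to the norm $(\|x\|^2+\|\Phi x\|^2)^{1/2}$, and $0<\epsilon+\rho\le1/9$. For each such matrix, our lower and upper bounds on the optimal settling time agree up to a factor depending only on $\delta_{2s}$ and the gain exponents. If $M\ge Cs\log(eN/M)$, then in the time unit set by the gain and the step, the optimum is at least of order
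$$\max\Big\{1,\ \frac{s\log(eN/M)}{(\epsilon+\rho)M}\Big\},$$
and Gaussian matrices attain this order. For $\delta_{2s}<1/\sqrt2$, the squared $\ell_1$ norm is an order-optimal convex penalty. The proof shows that in this range the noiseless Lasso minimizer has at most $s/(1-\delta_{2s}^2)$ nonzero entries, which is sharp.

## I. Introduction

Sparse recovery (SR) asks for an $s$-sparse signal $a\in\mathbb R^N$ given $M<N$ linear measurements $y=\Phi a$. Under the restricted isometry property (RIP) [1], a standard approach is to solve
$$\min_{x\in\mathbb R^N}\ E(x):=\tfrac12\|y-\Phi x\|^2+g(x).\tag{P}$$
The penalty $g=\lambda\|\cdot\|_1$ gives the Lasso. A small $\lambda$ reduces the bias but slows iterative thresholding, which is the motivation for continuation methods [2].

Several analog solvers have been designed for the Lasso, including the Locally Competitive Algorithm [3], [4] and its finite-time version [5]. Garg and Baranwal [6] introduced CAPPA, which multiplies the proximal gradient flow by a gain depending on the norm of the residual. Their Theorem 2 asserts global fixed-time stability [7] under RIP of order $2s$. Its proof applies an estimate for sparse states along trajectories that need not stay sparse. The related theorem in [8] assumes global strong monotonicity, which is unavailable when $M<N$.

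Speed–accuracy trade-offs are known for projected gradient methods with a given constraint [10], [11]. Celentano and Montanari [12] prove a barrier for convex penalties as a class, but it concerns statistical error and not time. Traonmilin, Aujol and Guennec [13] show that no map onto the sparse vectors has restricted Lipschitz constant one, which is a qualitative form of the obstruction used below. We know of no earlier lower bound on settling time that holds for all penalties.

This paper keeps the architecture of CAPPA and optimizes over $g$. Lemmas 2 and 3 show that an accurate, nearly convex penalty creates states of low energy far from the solution, and that such states move slowly. This gives the lower bound of Theorem 1. Theorems 2 and 3 give versions for the zero initial state and for discrete iterations with a Lipschitz denoiser. Theorem 4 bounds the sparsity of Lasso minimizers, and Theorem 5 exhibits penalties that attain the lower bound. Corollary 1 states the resulting optimum. Theorem 6 returns to CAPPA itself, whose worst-case settling time grows at least linearly with the initial distance.

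The lower bounds do not cover time-varying penalties, post-processing of the state, or systems with auxiliary variables such as the Newton-type flow of [9].

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\Sigma_s$ for the set of $s$-sparse vectors, and $x_K$ for the restriction of $x$ to an index set $K$. Positive constants $c,C$ are absolute, while $c_\delta,C_\delta$ depend only on $\delta$. When $y=\Phi a$, we write $E_a$ for $E$. Put
$$Q=\Phi^\top\Phi,\quad F(x)=\Phi^\top(\Phi x-y),\quad \|x\|_\Phi^2=\|x\|^2+\|\Phi x\|^2,\quad \Lambda=1+\|\Phi\|^2 .$$

The $s$-support norm $\|\cdot\|_{(s)}$ [14] has the convex hull of $\{a\in\Sigma_s:\|a\|\le1\}$ as its unit ball. It is at most $\|\cdot\|_1$, and
$$\max\{\|x\|,\|x\|_1/\sqrt s\}\le\|x\|_{(s)}\le\|x\|+\|x\|_1/\sqrt s.\tag{1}$$
The upper bound follows by splitting $x$ into blocks of $s$ entries in decreasing order of magnitude.

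Sums $\sum_i\theta_ia_i$ always denote finite convex combinations. If $x=\sum_i\theta_ia_i$, then every quadratic form $q$ and every vector $b$ satisfy
$$\sum_i\theta_i\,q(a_i-b)-q(x-b)=\tfrac12\sum_{i,j}\theta_i\theta_j\,q(a_i-a_j).\tag{2}$$
Vectors in $\Sigma_{2s}$ satisfy $\|\cdot\|_{(s)}\le\sqrt2\|\cdot\|$. Hence, if $a_i,b\in\Sigma_s$, convexity gives
$$\|x-b\|_{(s)}^2\le2\sum_i\theta_i\|a_i-b\|^2.\tag{3}$$

### B. Restricted isometry property

Let $\delta_k=\max_{|K|\le k}\|Q_{KK}-I\|$. Unless stated otherwise, we assume $M<N$ and $\delta:=\delta_{2s}<1$. Then $2s\le M$ and $\|\Phi x\|\le\sqrt2\|x\|_{(s)}$. The settling time will be governed by
$$\sigma(\gamma)=\min_{\|v\|=1}\big(\|\Phi v\|^2+\gamma\|v\|_{(s)}^2\big),\qquad \Gamma=\frac{M}{s\log(eN/M)}.\tag{4}$$

**Lemma 1.** *Let $\gamma>0$.*

1. *$\gamma\le\sigma(\gamma)\le\min\{2+\gamma,N\gamma\}$.*
2. *If $\Gamma\ge1$, then $\sigma(\gamma)\le C\gamma\Gamma$.*
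3. *If $k\ge s$ and $\delta_{2k}\le1/4$, then $\sigma(\gamma)\ge\min\{1/2,\gamma k/s\}$.*

*Proof.* For 1), use (1), and test (4) with a coordinate vector and with a vector in $\ker\Phi$.

For 2), we use the Garnaev–Gluskin bound on Gelfand widths [15], [16, Ch. 10]. It states that every subspace of $\mathbb R^N$ of codimension at most $M<N$ contains a unit vector $v$ with $\|v\|_1^2\le C\max\{1,M/\log(eN/M)\}$. Apply this to $\ker\Phi$ and use (1).

For 3), note that $|\langle(I-Q)a,b\rangle|\le\frac14\|a\|\|b\|$ for $a,b\in\Sigma_k$. By bilinearity and (1), every unit vector $v$ satisfies
$$1\le\|\Phi v\|^2+\tfrac14\|v\|_{(k)}^2\le\|\Phi v\|^2+\tfrac12+\tfrac{s}{2k}\|v\|_{(s)}^2 .$$
The claim follows. ∎

### C. Fixed-time proximal flows

**Definition 1.** A *$\rho$-penalty* is a function $g:\mathbb R^N\to[0,\infty)$ such that $g(0)=0$ and $g+\frac\rho2\|\cdot\|_\Phi^2$ is convex. It is *$\epsilon$-accurate at amplitude $R$* if, for every $a\in\Sigma_s$ with $\|a\|\le R$, some minimizer $\hat a$ of $E_a$ satisfies $\|\hat a-a\|_\Phi\le\epsilon R$. It is *$\epsilon$-accurate* if this holds for every $R>0$.

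The definition allows ordinary weak convexity as well as concavity of the form $-\frac\rho2\|\Phi x\|^2$, as in [17]. The penalty may depend on $\Phi$. Its subdifferential is that of the convex sum, minus the gradient of the added quadratic. Thus
$$g(u)\ge g(x)+\langle\zeta,u-x\rangle-\tfrac\rho2\|u-x\|_\Phi^2\qquad\text{for }\zeta\in\partial g(x).\tag{5}$$

We always assume that the step $\eta>0$ satisfies $\eta\rho\Lambda\le1/2$, so that $\operatorname{prox}_{\eta g}$ is single-valued and Lipschitz. This is no restriction when $\rho=0$. We study the flow
$$\dot x=-\psi(\|r\|)\frac{r}{\|r\|},\qquad r=x-z,\qquad z=\operatorname{prox}_{\eta g}(x-\eta F(x)),\tag{6}$$
with $\dot x=0$ when $r=0$. The gain $\psi:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, and zero only at zero. Set
$$\tau_\psi=\sup_{b>0}\frac{b}{\psi(b)},\qquad J_\psi=\int_0^\infty\frac{db}{\psi(b)} .$$

CAPPA is (6) with $g=\lambda\|\cdot\|_1$ and the *CAPPA gain* $\psi(b)=\kappa_1b^{\alpha_1}+\kappa_2b^{\alpha_2}$, where $\kappa_1,\kappa_2>0$ and $0<\alpha_1<1<\alpha_2$. For this gain, splitting the integral where the two terms are equal gives
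$$\tau_\psi\le J_\psi\le2\Big(\frac1{1-\alpha_1}+\frac1{\alpha_2-1}\Big)\tau_\psi<\infty.\tag{7}$$

**Definition 2.** The *settling time* $T(g)$ is the infimum of all $T$ with the following property. For every $a\in\Sigma_s$, the function $E_a$ has a unique minimizer, and every solution of (6) with $y=\Phi a$ equals this minimizer for $t\ge T$. If there is no such $T$, then $T(g)=\infty$.

### D. Auxiliary results

The first lemma rests on the monotonicity of $E$ along proximal gradient flows; see, e.g., [18].

**Lemma 2.** *Let $y$ be arbitrary and $\Delta,D>0$. A solution of (6) that starts at a point with $E-\inf E\le\Delta$ needs time at least $D/\big(2\psi(4\eta\Delta/D)\big)$ to move a distance $D$.*

*Proof.* We have $r/\eta-F(x)\in\partial g(z)$. Adding (5) at $x$ and at $z$ gives, for every $\zeta\in\partial g(x)$,
$$\langle F(x)+\zeta,r\rangle\ge(1/\eta-\rho\Lambda)\|r\|^2\ge\|r\|^2/(2\eta).$$
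Since $E$ is locally Lipschitz, it follows that $\dot E\le-\|r\|\|\dot x\|/(2\eta)$ almost everywhere. Hence $\int\|r\|\|\dot x\|\,dt\le2\eta\Delta$.

Put $b=4\eta\Delta/D$. The length travelled while $\|r\|>b$ is at most $D/2$. The remaining length, at least $D/2$, is travelled at speed at most $\psi(b)$. ∎

**Lemma 3.** *Let $g$ be a $\rho$-penalty that is $\epsilon$-accurate at amplitude $R$, with $\epsilon\le1/4$. For every $u_0$ with $\|u_0\|_{(s)}\le R$, there is a point $u$ such that*
$$\|u-u_0\|_\Phi\le\epsilon R,\qquad g(u)\le(\sqrt2\,\epsilon+4\rho)R^2 .$$

*Proof.* Write $u_0=\sum_i\theta_ia_i$ with $a_i\in\Sigma_s$ and $\|a_i\|\le R$. Then $u=\sum_i\theta_i\hat a_i$ satisfies the first inequality.

Put $w_i=\Phi(a_i-\hat a_i)$. Optimality of $\hat a_i$ gives $\Phi^\top w_i\in\partial g(\hat a_i)$. Moreover,
$$\langle w_i,\Phi\hat a_i\rangle\le\langle w_i,\Phi a_i\rangle\le\sqrt2\,\epsilon R^2,\qquad\|\hat a_i\|_\Phi\le(\sqrt3+\epsilon)R\le2R .$$
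Comparing $\hat a_i$ with $0$ in (5) yields
$$g(\hat a_i)+\tfrac\rho2\|\hat a_i\|_\Phi^2\le\langle w_i,\Phi\hat a_i\rangle+\rho\|\hat a_i\|_\Phi^2\le(\sqrt2\,\epsilon+4\rho)R^2 .$$
The left side is a convex function of $\hat a_i$ that dominates $g$. Averaging over $i$ completes the proof. ∎

For upper bounds we use the forward–backward envelope as a Lyapunov function, following [19]. Converting an exponential rate into a fixed time by a gain is also a known idea [8], [20].

**Lemma 4.** *Let $\eta\le1/(2\Lambda)$, $\rho\le1$ and $\mu,\vartheta\in(0,1]$. Suppose that a point $\hat a$ satisfies*
$$E(x)-E(\hat a)\ge\mu\|x-\hat a\|^2,\qquad\langle\xi,x-\hat a\rangle\ge\vartheta\,(E(x)-E(\hat a))\tag{8}$$
*for all $x$ and all $\xi\in\partial E(x)$. Then every solution of (6) equals $\hat a$ for $t\ge8J_\psi/(\eta\vartheta^2\mu)$. If $E$ is convex, the second condition holds with $\vartheta=1$.*

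*Proof.* Put $H=I-\eta Q$, so that $\frac12I\preceq H\preceq I$. Define
$$V(x)=\min_u\Big\{E(u)-E(\hat a)+\tfrac1{2\eta}\langle u-x,H(u-x)\rangle\Big\}.$$
Expanding the quadratic terms shows that the unique minimizer is $z$, which is continuous in $x$. Hence $V$ is $\mathcal C^1$, and
$$\nabla V(x)=Hr/\eta\in\partial E(z),\qquad\dot V\le-\|r\|\psi(\|r\|)/(2\eta).\tag{9}$$
By (8), $V$ is radially unbounded and vanishes only at $\hat a$. In particular, solutions exist for all $t\ge0$.

With $\nu=\vartheta^2\mu$, (8) and the Cauchy–Schwarz inequality give
$$\|\nabla V(x)\|^2\ge\nu\,(E(z)-E(\hat a)).\tag{10}$$
Therefore $V\le\|r\|^2/(\eta^2\nu)+\|r\|^2/(2\eta)\le2\|r\|^2/(\eta^2\nu)$. Equivalently, $W:=\eta\sqrt{\nu V/2}$ is at most $\|r\|$. As long as $W>0$, (9) now yields
$$\dot W\le-\tfrac18\eta\nu\,\psi(W).\tag{11}$$
Separation of variables gives the claim. ∎

## III. Settling Time of CAPPA-Type Flows

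### A. Lower bounds for all penalties

Let $\epsilon,\rho\ge0$ and $\gamma=\epsilon+\rho$. We abbreviate $\sigma=\sigma(\gamma)$ and let $v$ be a minimizer in (4).

**Theorem 1.** *Let $0<\gamma\le1/9$, and let $g$ be a $\rho$-penalty that is $\epsilon$-accurate at amplitude $R$. Put $D=R/\|v\|_{(s)}$. There is a state $u$ with $D/2\le\|u\|\le3D/2$ from which (6), with $y=0$, needs time at least*
$$\frac{D}{8\,\psi(64\eta\sigma D)}\tag{12}$$
*to halve its distance to the solution $0$. If $g$ is $\epsilon$-accurate at every amplitude, then*
$$T(g)\ge\frac{\tau_\psi}{512\,\eta\,\sigma(\epsilon+\rho)} .$$

*Proof.* Apply Lemma 3 to $u_0=Dv$. By Lemma 1,
$$(\epsilon R/D)^2=\epsilon^2\|v\|_{(s)}^2\le\epsilon\sigma\le\tfrac19\cdot\tfrac{19}9<\tfrac14 .$$
Thus $\|u-u_0\|\le D/2$, which gives the bounds on $\|u\|$. The energy satisfies
$$E_0(u)\le D^2\|\Phi v\|^2+\epsilon^2R^2+(\sqrt2\,\epsilon+4\rho)R^2\le4\sigma D^2 .$$
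Halving the distance to $0$ requires moving at least $D/4$, so Lemma 2 gives (12).

As $R$ ranges over $(0,\infty)$, so does $b=64\eta\sigma D$. The bound (12) equals $b/(512\eta\sigma\psi(b))$. Taking the supremum over $b$ proves the last claim. ∎

**Remark 1.** Suppose a convex penalty has absolute error at most $\beta>0$ at amplitude $R\ge9\beta$. Since $R/\sqrt N\le D\le R$ and $\sigma\le N\beta/R$, the time (12) is at least $R/\big(8\sqrt N\,\psi(64\eta N\beta)\big)$. Hence no convex penalty with bounded bias gives a fixed-time stable flow at $y=0$, whatever the gain. With the CAPPA gain, the same is true whenever the bias is $o(R^{1/\alpha_2})$.

The next theorem shows that starting at zero does not remove the obstruction. Its step range contains the one in [6].

**Theorem 2.** *Let $N\ge2M$ and $\eta\le2/\|\Phi\|^2$. There is an index $j$ with the following property. For $A>0$ and $a=Ae_j$, let $t(A)$ be the first time at which the solution of (6) with $y=\Phi a$ and $x(0)=0$ comes within $A/10$ of $a$.*

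1. *If $g$ is a convex $\epsilon$-accurate penalty and $0<\epsilon\le\frac1{600}\sqrt{s/M}$, then $\sup_At(A)\ge c\,\tau_\psi s/(\eta\epsilon M)$.*
2. *If $g=\lambda\|\cdot\|_1$, then $t(A)\ge A/\big(10\,\psi(220\eta\lambda\sqrt M)\big)$.*

The proof is in Appendix A. In discrete time, the proximal map can be replaced by a Lipschitz denoiser that need not come from any penalty.

**Theorem 3.** *Let $\eta\le1/\|\Phi\|^2$, $0<\gamma\le1/9$ and $R>0$. Let $P:\mathbb R^N\to\mathbb R^N$ satisfy $P(0)=0$ and have Lipschitz constant at most $\sqrt{1+\eta\rho}$. Suppose that for every $a\in\Sigma_s$ with $\|a\|\le R$, the map*
$$z_a(x)=P(x-\eta Q(x-a))$$
*has a fixed point $\hat a$ with $\|\hat a-a\|_\Phi\le\epsilon R$. Then there is $x_0\ne0$ such that every iteration*
$$x_{n+1}=(1-t_n)x_n+t_nz_0(x_n),\qquad t_n\in[0,1],$$
*satisfies $\|x_n\|\ge\|x_0\|/2$ for all $n\le1/(50\eta\sigma)$.*

The proof is in Appendix B. The theorem covers Euler steps of the flow that do not overshoot $z_0(x_n)$. For a fixed matrix and step, it shows that every nonexpansive denoiser of accuracy $\epsilon$ needs $\Omega(1/\epsilon)$ iterations.

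### B. Penalties that attain the bound

The analysis in [6] treats the Lasso minimizer as sparse. The following theorem determines how sparse it is.

**Theorem 4.** *Let $k>s$ and $\delta_k<\sqrt{1-s/k}$; no assumption on $\delta_{2s}$ is made. For every $a\in\Sigma_s$ and $\lambda>0$, the Lasso with $y=\Phi a$ has a unique minimizer $x_\lambda$, and*
$$|\operatorname{supp}x_\lambda|\le\frac{s}{1-\delta_k^2}.$$
*Conversely, let $n$ be an integer with $s<n<k$, and let $\delta'\in(0,1)$ satisfy $n<s/(1-\delta'^2)$. Then some instance with $\delta_k\le\delta'$ has a minimizer with $n$ nonzero entries.*

The hypothesis is the Cai–Zhang condition for constrained $\ell_1$ recovery [21]. Earlier bounds of the form $C_\delta s$ appear in [22]–[24], and these also allow noise. At RIP constant $0.7$, Foucart, Tadmor and Zhong [24] obtain $11s$ from RIP of order $11s$. In the noiseless case, Theorem 4 gives fewer than $2s$ from RIP of order $2s$.

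**Lemma 5.** *Let $\delta<1/\sqrt2$, $a\in\Sigma_s$ and $\lambda>0$. Put $p=Q(a-x_\lambda)/\lambda$ and $\ell(x)=\|x\|_1-\langle p,x\rangle\ge0$. Then $\|x_\lambda-a\|_\Phi\le6\lambda\sqrt s$, and for all $x$,*
$$\|x-x_\lambda\|_{(s)}\le C_\delta\big(\|\Phi(x-x_\lambda)\|+\ell(x)/\sqrt s\big).\tag{13}$$

Both results are proved in Appendix C. For the upper bounds we also need the finite convex function
$$G(x)=\inf\Big\{\sum_i\theta_i\|\Phi a_i\|^2:\ x=\sum_i\theta_ia_i,\ a_i\in\Sigma_s\Big\}.$$
By Jensen's inequality, $G(x)\ge\|\Phi x\|^2$, with equality on $\Sigma_s$.

**Theorem 5.** *Let $\eta\le1/(2\Lambda)$ and $0<\epsilon+\rho\le1/9$.*

1. *For every $\delta<1$, the function $g=\frac{2\rho+\epsilon}4G-\frac\rho2\|\Phi\cdot\|^2$ is an $\epsilon$-accurate $\rho$-penalty, and*
$$T(g)\le\frac{64J_\psi}{(1-\delta)\,\eta\,\sigma(\epsilon+\rho)} .$$
2. *If $\delta<1/\sqrt2$ and $\epsilon>0$, then $g=\frac{\epsilon}{12s}\|\cdot\|_1^2$ is a convex $\epsilon$-accurate penalty, and*
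$$T(g)\le\frac{C_\delta J_\psi}{\eta\,\sigma(\epsilon)} .$$
3. *If $\delta<1/3$ and $\rho>0$, then $g=\frac\rho2\big(\|\cdot\|_{(s)}^2-\|\cdot\|^2\big)$ is a $0$-accurate $\rho$-penalty, and*
$$T(g)\le\frac{64J_\psi}{(1-3\delta)^2\,\eta\,\sigma(\rho)} .$$

*Proof.* Each function is nonnegative, vanishes at $0$, and has the stated convexity. We fix $a\in\Sigma_s$, identify $\hat a$, and verify (8) with $h=x-\hat a$. Lemma 4 then gives the time bounds.

*Part 1.* Put $\epsilon'=\epsilon/2$, $\gamma'=\rho+\epsilon'$ and $\hat a=a/(1+\epsilon')$. Then $\|\hat a-a\|_\Phi\le\sqrt3\,\epsilon'\|a\|\le\epsilon\|a\|$. Completing the square gives
$$E_a(x)-E_a(\hat a)=\tfrac{1+\epsilon'}2\|\Phi h\|^2+\tfrac{\gamma'}2\big(G(x)-\|\Phi x\|^2\big).$$
For any representation $x=\sum_i\theta_ia_i$ with $a_i\in\Sigma_s$, identity (2), the RIP and (3) yield
$$\sum_i\theta_i\|\Phi a_i\|^2-\|\Phi x\|^2=\sum_i\theta_i\|\Phi(a_i-\hat a)\|^2-\|\Phi h\|^2\ge\tfrac{1-\delta}2\|h\|_{(s)}^2-\|\Phi h\|^2 .$$
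Since $\gamma'\ge\gamma/2$,
$$E_a(x)-E_a(\hat a)\ge\tfrac{1-\rho}2\|\Phi h\|^2+\tfrac{(1-\delta)\gamma}8\|h\|_{(s)}^2\ge\tfrac{1-\delta}8\,\sigma(\gamma)\|h\|^2 .$$
Finally, $E_a$ is convex because $\rho\le1$.

*Part 2.* Put $\beta=\epsilon/6$, and let $\hat a$ minimize the coercive convex function $E_a$. Comparison with $a$ gives $\|\hat a\|_1\le\|a\|_1$.

If $a\ne0$, then $\hat a\ne0$, since $\partial g(0)=\{0\}$ and $Qa\ne0$. The optimality condition then shows that $\hat a=x_\lambda$ for
$$\lambda=\beta\|\hat a\|_1/s\le\beta\|a\|/\sqrt s .$$
Lemma 5 gives $\|\hat a-a\|_\Phi\le\epsilon\|a\|$ and $|\langle p,h\rangle|\le6\sqrt s\,\|\Phi h\|$. With $m=\|x\|_1-\|\hat a\|_1$, we have $\ell(x)=m-\langle p,h\rangle$ and
$$E_a(x)-E_a(\hat a)=\tfrac12\|\Phi h\|^2+\lambda\ell(x)+\tfrac\beta{2s}m^2 .$$
If $a=0$, this identity holds with $\hat a=p=0$ and $\lambda=0$. In that case (13) is still available, because $0$ is the Lasso minimizer for every positive parameter.

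In both cases, (13) gives $\|h\|_{(s)}\le C_\delta(\|\Phi h\|+|m|/\sqrt s)$. Consequently,
$$\sigma(\epsilon)\|h\|^2\le\|\Phi h\|^2+\epsilon\|h\|_{(s)}^2\le C_\delta\big(E_a(x)-E_a(\hat a)\big).$$

*Part 3.* Take $\hat a=a$, so that $E_a(\hat a)=0$. Write $x=\sum_i\theta_ia_i$ with $a_i\in\Sigma_s$ and $\|a_i\|\le\|x\|_{(s)}$. Then $\mathcal V:=\sum_i\theta_i\|a_i-x\|^2\le2g(x)/\rho$.

Applying (2) with $b=a$ to both $\|\cdot\|^2$ and $\|\Phi\cdot\|^2$, and using the RIP, gives
$$(1-\delta)(\mathcal V+\|h\|^2)-\|\Phi h\|^2\le(1+\delta)\mathcal V .$$
Since $\delta<1/3$, it follows that
$$\|h\|^2\le\tfrac32\|\Phi h\|^2+3\delta\mathcal V.\tag{14}$$
By (3) and (14), $\rho\|h\|_{(s)}^2\le2\rho(\mathcal V+\|h\|^2)\le8g(x)+\frac13\|\Phi h\|^2$. Hence $\sigma(\rho)\|h\|^2\le8E_a(x)$.

For $\xi\in\partial E_a(x)$, convexity of $g+\frac\rho2\|\cdot\|^2$ and (14) give
$$\langle\xi,h\rangle\ge\|\Phi h\|^2+g(x)-\tfrac\rho2\|h\|^2\ge(1-3\delta)E_a(x).$$
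Thus (8) holds with $\mu=\sigma(\rho)/8$ and $\vartheta=1-3\delta$. ∎

**Remark 2.** We do not claim that the first penalty can be evaluated efficiently. The other two are known penalties [25], [26]. They do not depend on $\Phi$, and their proximal maps cost $O(N\log N)$ operations [25], [27]. Since $\sigma(\epsilon+\rho)\le2\sigma(\max\{\epsilon,\rho\})$, one of these two is order-optimal for the CAPPA gain whenever $\delta<1/3$.

We can now state the main result. Let $T^*(\epsilon,\rho)$ be the infimum of $T(g)$ over all $\epsilon$-accurate $\rho$-penalties.

**Corollary 1.** *Let $\psi$ be the CAPPA gain, $\eta\le1/(2\Lambda)$ and $0<\epsilon+\rho\le1/9$. For every $\Phi$ with $M<N$ and $\delta<1$,*
$$\frac{\tau_\psi}{512\,\eta\,\sigma(\epsilon+\rho)}\le T^*(\epsilon,\rho)\le\frac{64J_\psi}{(1-\delta)\,\eta\,\sigma(\epsilon+\rho)} .$$
*The ratio of the two bounds is bounded in terms of $\delta,\alpha_1,\alpha_2$ alone. If $\Gamma\ge1$, then*
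$$T^*(\epsilon,\rho)\ge c\,\frac{\tau_\psi}{\eta}\max\Big\{1,\ \frac{s\log(eN/M)}{(\epsilon+\rho)M}\Big\}.\tag{15}$$
*Suppose $\Phi$ has independent $\mathcal N(0,1/M)$ entries and $\Gamma\ge C$. Then, with probability at least $1-2e^{-cM}$, the reverse of (15) holds with a constant depending only on $\alpha_1,\alpha_2$.*

*Proof.* Combine Theorem 1, part 1 of Theorem 5, (7) and Lemma 1. With the stated probability, a Gaussian matrix has $\delta_{2k}\le1/4$ for $k=\lfloor cM/\log(eN/M)\rfloor$ [16, Ch. 9]. This $k$ is at least $s$ when $\Gamma\ge C$. ∎

**Remark 3.** If only the Euclidean error is known to be at most $\epsilon R$, the lower bounds apply with $\epsilon\sqrt\Lambda$ in place of $\epsilon$. It matters that accuracy is required of the state itself. The first penalty in Theorem 5 shrinks every sparse signal by the same factor, which an output amplifier could undo.

### C. Convergence analysis of CAPPA

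**Theorem 6.** *Let $g=\lambda\|\cdot\|_1$, let $\psi$ be the CAPPA gain, and let $x^*$ minimize (P).*

1. *Let $\Phi$ be any matrix with $M<N$, and let $y$ and $\eta>0$ be arbitrary. If $w\in\ker\Phi$ is a unit vector and $R>0$, the solution from $x^*+Rw$ needs time at least $R/\big(2\psi(4\eta\lambda\|w\|_1)\big)$ to reach $x^*$. In particular, $x^*$ is not globally fixed-time stable.*
2. *Let $\delta<1/\sqrt2$, $\eta\le1/(2\Lambda)$ and $y=\Phi a$ with $a\in\Sigma_s$. Every solution with $\|x(0)-x^*\|\le R$ reaches $x^*$ within time*
$$\frac{C_\delta J_\psi}{\eta}+\frac{2(1+1/\alpha_1)R}{\psi(c_\delta\eta\lambda\sqrt s)} .$$

*Proof.* Part 1 is Lemma 2 with $D=R$ and $\Delta=\lambda R\|w\|_1$.

For part 2, put $e(x)=E(x)-E(x^*)=\frac12\|\Phi(x-x^*)\|^2+\lambda\ell(x)$. By (13),
$$\|x-x^*\|\le C_\delta\big(\sqrt{e(x)}+e(x)/(\lambda\sqrt s)\big).$$
Convexity gives $e(x)\le\|\xi\|\|x-x^*\|$ for $\xi\in\partial E(x)$. Therefore $\|\xi\|\ge c_\delta\min\{\sqrt{e(x)},\lambda\sqrt s\}$, where we may take $c_\delta\le1$.

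Let $b=c_\delta\eta\lambda\sqrt s$, and let $V$ be the envelope from Lemma 4. It satisfies (9) and vanishes only at $x^*$. Whenever $\|r\|<b$, inequality (10) holds with $\nu=c_\delta^2$, and hence so does (11). Since $V$ never increases, these times have total measure at most $8J_\psi/(\eta c_\delta^2)$ before $x^*$ is reached.

The map $x\mapsto z$ is nonexpansive and fixes $x^*$, so $\|x(t)-x^*\|\le R$ for all $t$. Since $V$ is convex, $Y:=\eta V/R$ is at most $\|r\|$. Whenever $\|r\|\ge b$, (9) gives $\dot Y\le-\bar Y\psi(\bar Y)/(2R)$, where $\bar Y=\max\{Y,b\}$. These times have total measure at most
$$2R\Big(\frac1{\psi(b)}+\int_b^\infty\frac{dY}{Y\psi(Y)}\Big)\le\frac{2R(1+1/\alpha_1)}{\psi(b)},$$
because $\psi(Y)\ge(Y/b)^{\alpha_1}\psi(b)$ for $Y\ge b$. ∎

**Remark 4.** Part 1 contradicts [6, Theorem 2]. When $N\ge2M$, restricting that theorem to sparse initial states does not repair it; see the end of Appendix A. Under the hypotheses of part 2, the worst-case settling time is $\Theta(R)$ as $R\to\infty$. By Theorem 5, squaring the $\ell_1$ norm makes it bounded.

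## IV. Numerical Example

We evaluate part 1 of Theorem 6 at the parameters simulated in [6]:
$$N=400,\quad\lambda=0.05,\quad\eta=0.4,\quad\kappa_1=\kappa_2=50,\quad\alpha_1=0.1,\quad\alpha_2=1.1 .$$
Every unit vector $w\in\ker\Phi$ has $4\eta\lambda\|w\|_1\le1.6$, and $\psi(1.6)<136.5$. The settling time from $x^*+Rw$ therefore exceeds $R/273$ seconds. This bound is below $0.04$ seconds for $R\le10$, so the effect is easy to miss in a simulation. For $R=10^6$ it exceeds one hour.

## V. Conclusion and Future Work

For noiseless measurements, small steps and $\epsilon+\rho\le1/9$, we determined up to constants the best fixed settling time that the CAPPA architecture can achieve on each RIP matrix. Bias and nonconvexity enter only through their sum. The $\ell_1$ penalty gives no fixed settling time. Its square is order-optimal among convex penalties when $\delta_{2s}<1/\sqrt2$.

Three questions remain open. The first is to extend the upper bounds to noisy measurements. The second is to decide for which matrices the logarithmic factor in (15) persists from the zero initial state. The third is whether Euler steps that overshoot, which Theorem 3 excludes, can be substantially faster.

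## Appendix A: Proof of Theorem 2

We use a standard Lyapunov function for forward–backward flows; see [28]. For convex $g$ and any point $u$, put $U=\frac12\|x-u\|^2+\eta E(x)$. The optimality condition for $z$ gives
$$\langle x-u,z-x\rangle\le\langle r,u-z\rangle\le\eta\big(\langle F(x),u-z\rangle+g(u)-g(z)\big).$$
Convexity bounds the directional derivative:
$$E'(x;z-x)\le\langle F(x),z-x\rangle+g(z)-g(x).$$
Together these yield $U'(x;z-x)\le\eta(E(u)-E(x))$. Hence $U$ does not increase before the first time $t_0$ at which $E(x)\le E(u)$. Since $E\ge0$,
$$\|x(t)-u\|^2\le\|x(0)-u\|^2+2\eta E(x(0))\qquad\text{for }t\le t_0.\tag{16}$$

Let $\Pi$ be the orthogonal projection onto the row space of $\Phi$. Choose $j$ with $\Pi_{jj}\le M/N$. Then $\|\Pi e_j\|_1\le\sqrt M$ and $\nu:=1-\Pi_{jj}\in[\frac12,1]$. Define
$$u_0=a-\frac{3A}{\nu}(e_j-\Pi e_j).$$
Direct computation and (1) give $\Phi u_0=\Phi a$ and
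$$\|a-u_0\|^2=\frac{9A^2}\nu,\quad\|u_0\|^2=\Big(\frac9\nu-5\Big)A^2,\quad\|u_0\|_1\le11A\sqrt M,\quad\|u_0\|_{(s)}\le15A\sqrt{\frac Ms}.$$

Take any $u$ with $\|u-u_0\|\le A/40$. We have $2\eta E(0)\le2A^2$, so (16) shows that for $t\le t_0$,
$$\|x(t)-a\|\ge A\Big(\sqrt{9/\nu}-\sqrt{9/\nu-3}\Big)-\frac A{20}\ge\Big(\frac{\sqrt\nu}2-\frac1{20}\Big)A\ge\frac{3A}{10}.$$
After $t_0$, the state must still move a distance $A/5$. If $E(u)\le\Delta$, Lemma 2 therefore gives
$$t(A)\ge\frac{A}{10\,\psi(20\eta\Delta/A)} .$$

For part 2, take $u=u_0$ and $\Delta=11\lambda A\sqrt M$.

For part 1, take $u$ from Lemma 3 with $R=15A\sqrt{M/s}$. Then $\epsilon R\le A/40$ and $E(u)\le2\epsilon R^2=450\epsilon A^2M/s$. Taking the supremum over $A$ proves the claim. ∎

The same argument applies to CAPPA with the fixed data $y=0$ and the $1$-sparse initial state $x(0)=Ae_j$. Take $u=Ae_j-u_0\in\ker\Phi$, so that $E(u)\le12\lambda A\sqrt M$. Now $2\eta E(x(0))\le2A^2+2\eta\lambda A$, and $\sqrt{2\eta\lambda A}\le A/20$ once $A\ge800\eta\lambda$. For such $A$, (16) gives $\|x(t)\|\ge3A/10$ for $t\le t_0$. The time needed to reach $x^*=0$ is thus at least $A/\big(10\,\psi(240\eta\lambda\sqrt M)\big)$.

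## Appendix B: Proof of Theorem 3

Let $D=R/\|v\|_{(s)}$, and write $u_0=Dv=\sum_i\theta_ia_i$ with $a_i\in\Sigma_s$ and $\|a_i\|\le R$. Put $x_0=u=\sum_i\theta_i\hat a_i$. As in Theorem 1, $\|u\|\ge D/2$.

Fix $x$, and set $w_i=\Phi(a_i-\hat a_i)$ and $q_i=\Phi x+w_i$. Since $\hat a_i=P(\hat a_i+\eta\Phi^\top w_i)$ and $\eta\|\Phi\|^2\le1$,
$$\frac{\|z_0(x)-\hat a_i\|^2}{1+\eta\rho}\le\|x-\hat a_i-\eta\Phi^\top q_i\|^2\le\|x-\hat a_i\|^2+\eta\big(2\langle\Phi a_i,q_i\rangle-\|q_i\|^2\big).\tag{17}$$
Let bars denote averages with the weights $\theta_i$. Since $q_i-\bar q=w_i-\bar w$, the average of the last bracket is at most
$$2\langle\Phi u_0,\bar q\rangle-\|\bar q\|^2+2\sum_i\theta_i\langle\Phi a_i,w_i-\bar w\rangle\le\|\Phi u_0\|^2+2\sqrt2\,\epsilon R^2 .$$
For every vector $\xi$, we have $\sum_i\theta_i\|\xi-\hat a_i\|^2=\|\xi-u\|^2+\mathcal V$, where $\mathcal V=\sum_i\theta_i\|\hat a_i-u\|^2\le2R^2$. Averaging (17) therefore gives
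$$\|z_0(x)-u\|^2\le(1+\eta\rho)\big(\|x-u\|^2+3\eta\sigma D^2\big).$$

By convexity, the same bound holds for every point between $x$ and $z_0(x)$. Induction yields
$$\|x_n-u\|^2\le3n\eta\sigma D^2(1+\eta\rho)^n .$$
Since $\rho\le\sigma$, for $n\le1/(50\eta\sigma)$ the right side is at most $\frac3{50}e^{1/50}D^2<D^2/16$. Hence $\|x_n-u\|\le\|u\|/2$. ∎

## Appendix C: Proofs of Theorem 4 and Lemma 5

*Proof of Theorem 4.* Fix $S\supseteq\operatorname{supp}a$ with $|S|=s$. For any minimizer $x$, the optimality conditions show that $(y-\Phi x)/\lambda$ is the projection of $y/\lambda$ onto $\{w:\|\Phi^\top w\|_\infty\le1\}$. Thus $p=Q(a-x)/\lambda\in\partial\|x\|_1$ does not depend on the choice of $x$ and is continuous in $\lambda$. Every minimizer is supported in
$$B(\lambda)=S\cup\{j:|p_j|=1\}.$$

Suppose that $S\cup\operatorname{supp}x\subseteq K$ and $|K|\le k$. Put $d=(a-x)_K/\lambda$. Then $p_K=Q_{KK}d$ and $\langle p_{K\setminus S},d\rangle\le0$. The eigenvalues of $Q_{KK}$ lie in $[1-\delta_k,1+\delta_k]$, so $\|I-(1-\delta_k^2)Q_{KK}^{-1}\|\le\delta_k$. Consequently,
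$$\|p_{K\setminus S}\|^2\le\big\langle p_{K\setminus S},\,p_K-(1-\delta_k^2)d\big\rangle\le\delta_k\|p_{K\setminus S}\|\,\|p_K\| .$$
Since $\|p_K\|^2\le s+\|p_{K\setminus S}\|^2$, we obtain
$$\|p_{K\setminus S}\|^2\le\frac{\delta_k^2}{1-\delta_k^2}\,s.\tag{18}$$
If in addition $K\subseteq B(\lambda)$, the left side equals $|K|-s$, and so
$$|K|\le\frac s{1-\delta_k^2}<k.\tag{19}$$

We now argue by continuity in $\lambda$, a device also used in [22]. The set $\{\lambda>0:|B(\lambda)|<k\}$ is open, and it contains all large $\lambda$.

To see that it is closed in $(0,\infty)$, let $\lambda_n\to\lambda>0$ with each $\lambda_n$ in the set. The corresponding minimizers have $\ell_1$ norm at most $\|a\|_1$. A subsequence therefore converges to a minimizer $x$ for $\lambda$ with $|S\cup\operatorname{supp}x|<k$. If $|B(\lambda)|\ge k$, we could choose $K$ of size $k$ between $S\cup\operatorname{supp}x$ and $B(\lambda)$, contradicting (19).

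Hence $|B(\lambda)|<k$ for every $\lambda>0$. Taking $K=B(\lambda)$ in (19) gives the sparsity bound. Uniqueness follows because $Q_{KK}$ is invertible.

For the converse, work in $\mathbb R^n$ and put $d=\frac ns\mathbf 1_S-t\mathbf 1_{S^c}$ with $t>0$. As $t\to0$,
$$\delta'':=\|\mathbf 1-d\|/\|d\|\ \longrightarrow\ \sqrt{1-s/n}<\delta' .$$
Fix $t$ with $\delta''\le\delta'$. Let $O$ be a reflection taking $d/\|d\|$ to $(\mathbf 1-d)/\|\mathbf 1-d\|$, and set $\Phi=(I+\delta''O)^{1/2}$. Then $Qd=\mathbf 1$, and all RIP constants of $\Phi$ are at most $\delta'$.

For $\lambda=1$ and $a=(1+n/s)\mathbf 1_S$, the vector $a-d$ has $n$ positive entries and satisfies the optimality condition. A direct sum with any wide matrix having $\delta_k\le\delta'$ makes the instance underdetermined. ∎

*Proof of Lemma 5.* Apply the preceding proof with $k=2s$. With $B=B(\lambda)$, we have $(a-x_\lambda)_B=\lambda Q_{BB}^{-1}p_B$ and $\|p_B\|^2\le2s$. Hence
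$$\|a-x_\lambda\|_\Phi^2\le2s\lambda^2\big((1-\delta)^{-2}+(1-\delta)^{-1}\big)\le36s\lambda^2 .$$

Put $\omega=\delta/\sqrt{1-\delta^2}<1$. Let $K$ consist of $S$ and the $s$ indices outside $S$ with the largest $|p_j|$. Then $K\supseteq B$, so (18) gives $\|p_{K\setminus S}\|^2\le\omega^2s$. It follows that at most $\omega s$ indices outside $S$ have $p_j^2>\omega$.

Let $L$ consist of these indices and $S$. Then $L\supseteq B$ and $m:=2s-|L|\ge(1-\omega)s$. For $h=x-x_\lambda$,
$$\ell(x)\ge(1-\sqrt\omega)\,\|h_{L^c}\|_1 .$$
Let $L'$ consist of $L$ and the indices of the $m$ largest entries of $h_{L^c}$ in magnitude. Put $h'=h-h_{L'}$. Then $\|h'\|\le\|h_{L^c}\|_1/\sqrt m$, and (1) gives $\|h'\|_{(s)}\le C_\delta\,\ell(x)/\sqrt s$. Since $|L'|=2s$, the RIP gives
$$\|h_{L'}\|_{(s)}\le\sqrt2\,\|h_{L'}\|\le\sqrt{\frac2{1-\delta}}\Big(\|\Phi h\|+\sqrt2\,\|h'\|_{(s)}\Big).$$
Adding the two bounds proves (13). ∎
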